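# Skeptical Preferred Reasoning in Deductive ASPIC− Is $\Pi^1_2$-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deductive ASPIC−, introduced by Cramer and Bhadra, records each application of a strict rule as a joint support and evaluates the supports by flattening them into attacks. The status of an argument then depends on the arguments built on top of it, of which there may be infinitely many. We ask whether the conclusions of a finite set of propositional rules can still be computed. In general they cannot: skeptical acceptance under preferred semantics is $\Pi^1_2$-complete in the analytical hierarchy, even when strict rules have at most two antecedents. We also locate the cause, taking the antecedents of a rule to be distinct. The other seven acceptance problems for complete, grounded, stable and preferred semantics are decidable. Skeptical preferred acceptance is decidable if strict rules have at most one antecedent, and $\Pi^p_2$-complete if they are acyclic. It is also $\Pi^p_2$-complete if flattening is replaced by the semantics of Cramer and Friese, without preferences between defeasible arguments.

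## 1 Introduction

Structured argumentation builds arguments from rules and then selects among them with the semantics of Dung [8]. In ASPIC-style frameworks, finitely many rules can generate infinitely many arguments. This is usually harmless, because the attacks on an argument are determined by a bounded amount of information about it. Lehtonen et al. [10], for instance, evaluate ASPIC+ without constructing its arguments at all.

Cramer and Bhadra [6] proposed *Deductive ASPIC−* (DA−) in order to reconcile unrestricted rebuttal with the closure postulate. In DA−, the arguments to which a strict rule is applied jointly support the resulting argument. The supports are flattened into attacks, so that rejection passes from a supported argument back to its supporters. Cramer and Friese [7] observed that the closure proof in [6] overlooks strict rules without antecedents. They also noted that such backward propagation allows an infinite chain of supports to be rejected although nothing attacks it, and they gave a different semantics that excludes this on conceptual grounds.

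In this paper we ask whether the conclusions of DA− are computable. We show that skeptical acceptance under preferred semantics is $\Pi^1_2$-complete. Hence neither acceptance nor non-acceptance has a sound and complete effective proof procedure. The reason is that a joint support creates an argument for every *pair* of supporters, and an infinite chain above that argument stores one bit. An extension can therefore hold arbitrary binary relations on $\mathbb N$, and its maximality can force these relations to satisfy axioms. Our construction contains no strict arguments, so it does not depend on the oversight just mentioned.

The closest results concern infinite abstract frameworks that are given by a program. Andrews and San Mauro [1] show that grounded acceptance in computable frameworks is $\Pi^1_1$-complete. Xu and Luo [15] place skeptical preferred acceptance in $\Pi^1_1$ for computably finitary frameworks. Here the input is only a finite list of propositional rules, and grounded acceptance is decidable. Nevertheless, skeptical preferred acceptance is as hard as it can be for any computable framework.

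Three ideas in the proof have earlier sources. Expressing a universal quantifier through maximality is familiar from the $\Pi^p_2$-hardness proof of Dunne and Bench-Capon [9]. Bonatti, Lutz and Wolter [2] obtained undecidability from circumscription involving binary relations. The simulation of equality and substitution in Section 3 adapts a technique from the study of diagonal-free cylindric algebras (see [11]).

Section 2 recalls DA− and describes its extensions by one equation. Section 3 proves hardness for a problem about binary relations, and Section 4 encodes that problem in DA−. Section 5 establishes the decidable cases, and Section 6 concludes.

## 2 Preliminaries of Deductive ASPIC−

**Definition 2.1.** An *argumentation system* $AS=(R_s,R_d,n)$ consists of finitely many strict rules $\varphi_1,\dots,\varphi_k\mapsto\varphi$, finitely many defeasible rules $\varphi_1,\dots,\varphi_k\Rightarrow\varphi$ (in both cases $k\ge0$), and a partial function $n$ naming defeasible rules by formulas. We treat the antecedents of a rule as a set, so they are pairwise distinct.

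*Arguments* are the finite trees obtained by chaining rules. An argument is *defeasible* if it uses a defeasible rule, and *strict* otherwise. Two formulas are *contradictory* if one is the negation of the other. An argument $A$ *attacks* $B$ if $\mathrm{Conc}(A)$ contradicts the name of a rule used in $B$ (an undercut) or the conclusion of a defeasible subargument of $B$ (an unrestricted rebuttal).

**Definition 2.2.** If $B$ is obtained by applying a strict rule to $A_1,\dots,A_k$, then these arguments *jointly support* $B$. We call $B$ a *parent* of each $A_i$, and we call the $A_j$ with $j\ne i$ the *siblings* of $A_i$ in $B$.

Thus defeasible rules do not create parents.

**Definition 2.3.** The *flattening* of $AS$ contains the arguments and their attacks, together with the following for each argument $A$ and each parent $B$ of $A$.

- If $A$ has no sibling in $B$, there are attacks $B\to\bar B\to A$.
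- Otherwise there are attacks $B\to e_{A,B}\to A$, and $C\to\bar C\to e_{A,B}$ for every sibling $C$.

These are the attacks listed in the proof of [6, Lemma 3.17]. The unsimplified two-step flattening of [6] replaces $B\to e_{A,B}$ by a path of three attacks, which leads to the same equation (1) below.

A formula is *skeptically* (*credulously*) *accepted* under a semantics if every (some) extension of the flattening contains an argument for it.

**Definition 2.4.** A *labelling* $L$ maps the arguments of $AS$ to $\{0,\frac12,1\}$. With $\min\emptyset=1$ and $\max\emptyset=0$, put
$$v_L(\varphi)=\max_{\mathrm{Conc}(A)=\varphi}L(A),\qquad t_L(A)=\min_{B\text{ attacks }A}(1-L(B)).$$
For a parent $B$ of $A$, let $b_L(A,B)$ be the maximum of $L(B)$ and the values $1-L(C)$ for the siblings $C$ of $A$ in $B$. We call $L$ *complete* if every argument $A$ satisfies
$$L(A)=\min\Big(t_L(A),\ \min_{B\text{ parent of }A}b_L(A,B)\Big).\tag{1}$$
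We write $L\sqsubseteq L'$ if $L'$ agrees with $L$ wherever $L\neq\frac12$. A complete labelling is *preferred* if it is $\sqsubseteq$-maximal, *grounded* if it is $\sqsubseteq$-least, and *stable* if it omits the value $\frac12$.

**Lemma 2.5.** *The complete, preferred, grounded and stable labellings correspond bijectively to the respective extensions of the flattening. An argument belongs to the extension iff its label is 1. Every complete labelling lies below a preferred one.*

*Proof.* In any framework, complete extensions correspond to three-valued solutions of $L(a)=\min_{b\to a}(1-L(b))$. Inclusion corresponds to $\sqsubseteq$, and stability to the absence of $\frac12$ [4]. In the flattening, the equations for the meta-arguments say that $L(\bar C)=1-L(C)$ and $L(e_{A,B})=1-b_L(A,B)$. These values depend $\sqsubseteq$-monotonically on the labels of the arguments, and they are two-valued when those labels are. Substituting them gives (1). The last claim holds because every admissible set is contained in a preferred extension [8]. ∎

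A *witness* for $A$ is a parent labelled 0 in which all siblings of $A$ are labelled 1. Equation (1) has two consequences:

- **(F1)** If the members of a nonempty support are all labelled 1, so is the supported argument.
- **(F2)** If $L(A)=0$ and $t_L(A)\ne0$, then $A$ has a witness.

Conversely, if $L$ is two-valued and satisfies (F1) and (F2), then (1) holds at every $A$ with $t_L(A)=1$.

**Example 2.6.** Consider the rules
$$\Rightarrow x,\quad x\Rightarrow x,\quad \Rightarrow y,\quad y\Rightarrow y,\quad x,y\mapsto r,\quad r\mapsto r.$$
There are no attacks. Above the $m$-th argument for $x$ and the $n$-th argument for $y$ lies an infinite chain of arguments for $r$. On this chain, (1) says only that the label is constant. A stable labelling thus consists of an arbitrary relation $R\subseteq\mathbb N^2$ and sets $X,Y$ such that
$$X=\{m:\{m\}\times Y\subseteq R\},\qquad Y=\{n:X\times\{n\}\subseteq R\}.$$

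Hardness in the analytical hierarchy refers to computable many-one reductions. We use Kleene's normal form (see [14, Ch. 16]): every $\Sigma^1_2$ set $W\subseteq\mathbb N$ has a computable predicate $\Theta$ with
$$e\in W\iff\exists\alpha\in2^{\mathbb N}\ \forall\beta\in\mathbb N^{\mathbb N}\ \exists n\ \Theta(e,\alpha{\restriction}n,\beta{\restriction}n).$$
The $\Pi^1_2$ sets are the complements of the $\Sigma^1_2$ sets.

## 3 Testing Relations with Rectangles

Example 2.6 suggests that a labelling can inspect a stored relation through rectangles. In this section we determine how much such inspections can express.

Fix *sorts* $1,\dots,N$ with $N\ge2$, and finitely many relation symbols, each with a *type* $(i,j)$ of two different sorts. An *interpretation* assigns a subset of $\mathbb N^2$ to each symbol.

**Definition 3.1.** A *test* $(U,V,P,H,\Lambda)$ consists of disjoint sets $U,V$ of sorts, disjoint sets $P,H$ of symbols, and a set $\Lambda\subseteq\{1,2\}$. No symbol of $P\cup H$ may have its second sort in $V$, and if $\Lambda\ne\emptyset$ then $1,2\notin V$.

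A *solution* of the test in an interpretation is a family $X_1,\dots,X_N\subseteq\mathbb N$ such that:

- **(T0)** $X_i\ne\emptyset$ for $i\in U$, and $X_k=\emptyset$ for $k\in V$.
- **(T1)** $X_i\times X_j\subseteq R$ for each $R\in P$ of type $(i,j)$.
- **(T2)** $X_i\times X_j\not\subseteq R$ for each $R\in H$ of type $(i,j)$.
- **(T3)** For all $k\in V$ and $m\in\mathbb N$, some $R\in P$ of a type $(k,j)$ has $\{m\}\times X_j\not\subseteq R$.
- **(T4)** If $1\in\Lambda$ then $X_1\subseteq X_2$. If $2\in\Lambda$ then $\{m+1:m\in X_2\}\subseteq X_1$.

An interpretation *passes* a test if the test has no solution in it. A finite set of tests is *passable* if some interpretation passes all of them.

We first express $\Sigma^1_2$ sets by clauses. A *clause* is a universally closed implication from a conjunction of atoms to a disjunction of atoms. Every atom has the form $B(y,y')$ with two different variables, which may take equal values.

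**Lemma 3.2.** *Let $W$ be $\Sigma^1_2$. From $e$ one can compute a finite set $\Gamma_e$ of clauses, whose symbols include $Z$, $S$ and $\prec$, with the following properties.*

*(a) If $e\in W$, then $\Gamma_e$ has a model on $\mathbb N$ in which $Z=\{0\}\times\mathbb N$, $S=\{(n+1,n):n\in\mathbb N\}$, and $\prec$ is well-founded.*

*(b) If $\Gamma_e$ has a model in which $\prec$ is well-founded and which has elements $a_0,a_1,\dots$ with $Z(a_0,a_0)$ and $S(a_{n+1},a_n)$ for all $n$, then $e\in W$.*

*Proof.* Let $T_{e,\alpha}$ be the tree of finite sequences $\sigma$ such that $\Theta(e,\alpha{\restriction}n,\sigma{\restriction}n)$ fails for all $n\le|\sigma|$. Consider the following nonterminating procedure. At stage $n$ it chooses the bit $\alpha(n)$. It then outputs the codes of all pairs $(\sigma',\sigma)$ of nodes of $T_{e,\alpha}$ such that $\sigma'$ properly extends $\sigma$ and both have code and length at most $n$. Then $e\in W$ iff some run outputs a well-founded relation.

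Implement the procedure by a counter machine [12] with increments, conditional decrements and binary choices. The machine starts in state $q_0$ with all counters zero, and in state $q_{\rm out}$ it outputs the contents of counters 1 and 2.

Use a symbol $Q_q$ for each state and $C_a$ for each counter. Abbreviate $Z(t,d)$ and $Q_q(t,d)$ by $Z(t)$ and $Q_q(t)$, where $d$ is a reserved variable. The set $\Gamma_e$ contains
$$Z(t)\to Q_{q_0}(t),\qquad Z(t)\wedge Z(y)\to C_a(t,y),\qquad Q_{q_{\rm out}}(t)\wedge C_1(t,y)\wedge C_2(t,y')\to y\prec y'.$$
For each state $q$ it also contains the following, with $Q_q(t)\wedge S(t',t)$ added to the premises. A conjunction in a conclusion stands for two clauses.

- For each counter $a$ not mentioned by the instruction at $q$: $C_a(t,y)\to C_a(t',y)$.
- For "increment $a$ and go to $q'$": $C_a(t,y)\wedge S(y',y)\to Q_{q'}(t')\wedge C_a(t',y')$.
- For "if $a=0$ go to $q'$, else decrement $a$ and go to $q''$": $C_a(t,y)\wedge Z(y)\to Q_{q'}(t')\wedge C_a(t',y)$ and $C_a(t,y)\wedge S(y,y')\to Q_{q''}(t')\wedge C_a(t',y')$.
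- For "go to $q'$ or $q''$": $Q_{q'}(t')\vee Q_{q''}(t')$.

For (a), take a run with well-founded output. Let $Q_q$ and $C_a$ describe its configurations, and let $\prec$ be its output.

For (b), evaluate $d$ at $a_0$. By induction on $t$, the clauses yield a run with the following property: if at time $t$ the state is $q$ and counter $a$ holds $m$, then $Q_q(a_t)$ and $C_a(a_t,a_m)$ are true. Each output pair $(m,m')$ satisfies $a_m\prec a_{m'}$, so the output is well-founded. ∎

**Lemma 3.3.** *Passability is $\Sigma^1_2$-hard.*

*Proof.* We construct tests that are passable iff $e\in W$.

**The tests.** Delete any tautologies from $\Gamma_e$, and add the following clauses with new symbols $E,D,M,O$:
$$E(y,y')\vee D(y,y'),\qquad E(y,y')\wedge D(y,y')\to\bot,\qquad y\prec y'\wedge M(y',y)\to\bot,$$
$$S(y,y')\to O(y,y'),\qquad O(y,y')\wedge O(y',y'')\to O(y,y''),\qquad O(y,y')\wedge O(y',y)\to\bot.$$
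Call the result $\Gamma$, and let its variables be among $y_1,\dots,y_\nu$, where $\nu\ge3$. Put $N=2\nu$. For each symbol $B$ of $\Gamma$ and all sorts $i\ne j$, take a symbol $B_{ij}$ of type $(i,j)$. We identify $B_{ij}$ with the atom $B(y_i,y_j)$.

Let $\pi$ be a conjunction of atoms. The formula $\pi\to\beta_1\vee\dots\vee\beta_r$ denotes the test in which $P$ consists of the atoms of $\pi$, $H=\{\beta_1,\dots,\beta_r\}$ and $V=\emptyset$. The formula $\pi\to\exists y_k\,B(y_k,y_j)$ denotes the test in which $P$ consists of $B_{kj}$ and the atoms of $\pi$, $H=\emptyset$ and $V=\{k\}$. In both cases $U$ is the set of sorts occurring in $\pi$, and $\Lambda=\emptyset$.

We take the following tests, for all pairwise distinct $i,j,k,l$.

1. $E(y_i,y_j)\to E(y_j,y_i)$.
2. $E(y_i,y_j)\wedge E(y_j,y_k)\to E(y_i,y_k)$.
3. $E(y_i,y_j)\to\exists y_k\,E(y_k,y_i)$.
4. $B(y_i,y_j)\wedge E(y_i,y_k)\wedge E(y_j,y_l)\to B(y_k,y_l)$, for every symbol $B$ of $\Gamma$.
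5. Each clause of $\Gamma$, with the additional premises $E(y_1,y_{\nu+1}),\dots,E(y_\nu,y_{2\nu})$.
6. $E(y_2,y_3)\to\exists y_1\,S(y_1,y_2)$.
7. $B(y_1,y_2)\to\exists y_3\,E(y_3,y_1)$, for $B\in\{S,Z\}$.

We add four further tests, all with $H=\emptyset$.

| Test | $U$ | $V$ | $P$ | $\Lambda$ |
|---|---|---|---|---|
| 8 | $\emptyset$ | $\{1\}$ | $Z_{12}$ | $\emptyset$ |
| 9 | $\{1,2,3\}$ | $\{4\}$ | $E_{23},E_{41}$ | $\{1\}$ |
| 10 | $\{1,2,3\}$ | $\{4\}$ | $E_{13},E_{42}$ | $\{2\}$ |
| 11 | $\{2\}$ | $\{1\}$ | $D_{23},D_{13},M_{12}$ | $\emptyset$ |

All of these meet the side conditions of Definition 3.1.

**Suppose that $e\in W$.** Expand the model of Lemma 3.2(a) to a model of $\Gamma$ by reading $E,D,O$ as $=,\ne,>$ and $M(y',y)$ as "not $y\prec y'$". Interpret every $B_{ij}$ as $B$. The formulas 1–7 are then true.

A nonempty rectangle inside $E$ or $S$ is a single point. So in a solution of one of the tests 1–7, other than test 7 for $Z$, every $X_i$ with $i\in U$ is a singleton. By (T1)–(T3), the elements of these singletons would falsify the formula. Hence these tests are passed.

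For each remaining test, we assume (T0), (T1) and (T4), and find an $m$ that violates (T3).

- In test 7 for $Z$ we have $X_1=\{0\}$. Take $m=0$.
- In test 8, take $m=0$.
- In test 9, $X_2$ is a singleton, and hence so is $X_1$. Take its element.
- In test 10, $X_1$ is a singleton, and hence so is $X_2$. Take its element.
- In test 11, $X_2$ is nonempty and disjoint from $X_3$. Take a $\prec$-minimal $m\in X_2$. Then $\{m\}\times X_3\subseteq D$ and $\{m\}\times X_2\subseteq M$.

**Suppose that an interpretation passes all tests.** Then the formulas 1–7 are true in it. Indeed, a falsifying assignment would give a solution with singletons at the sorts in $U$ and empty sets elsewhere.

*Step 1: a model of $\Gamma$.* Form a graph on $\{1,\dots,N\}\times\mathbb N$ by joining $(i,m)$ to $(j,n)$ when $(m,n)\in E_{ij}$. By formula 1 it is undirected. Call a vertex *live* if it has a neighbour. By formula 3, a live vertex has neighbours of every sort other than its own.

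We claim that two connected vertices of different sorts are adjacent. Otherwise take a shortest path between them. By formula 2 it alternates between two sorts, so it has at least three edges and begins with vertices $p,q,p',q'$. Let $s$ be a neighbour of $q$ of a third sort. Formula 2 joins $s$ to $p$ and $p'$, then $s$ to $q'$, and then $p$ to $q'$. This shortens the path, a contradiction.

Let $\mathfrak M$ be the set of components of live vertices. Each of them meets every sort. Declare $B(\kappa,\kappa')$ true if $(m,n)\in B_{ij}$, where $(i,m)\in\kappa$, $(j,n)\in\kappa'$ and $i\ne j$. This does not depend on the representatives. Since $N\ge6$, we can pass from one choice to any other by applying formula 4 twice, through representatives of two sorts used in neither choice. By the claim, $E$ is equality on $\mathfrak M$. By the formulas in item 5, $\mathfrak M$ is a model of $\Gamma$.

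*Step 2: numerals.* In test 8, the family with $X_2=\mathbb N$ and all other sets empty is not a solution. So $\{m\}\times\mathbb N\subseteq Z_{12}$ for some $m$. By formula 7 the vertex $(1,m)$ is live, and its component $a_0$ satisfies $Z(a_0,a_0)$. Formulas 6 and 7 now give $a_1,a_2,\ldots\in\mathfrak M$ with $S(a_{n+1},a_n)$. The clauses for $O$ make the $a_n$ pairwise distinct.

*Step 3: every vertex of sort 1 is live.* Suppose that $(2,m)$ is live, with a neighbour $(3,n)$. In test 9, take $X_1=X_2=\{m\}$, $X_3=\{n\}$ and all other sets empty. All conditions other than (T3) hold, so (T3) fails. Hence $(1,m)$ has a neighbour of sort 4 and is live.

In the same way, test 10 shows that if $(1,m+1)$ is live, then so is $(2,m)$. So the set of $m$ for which $(1,m)$ is live is closed downwards. By Step 2 it is infinite, so it equals $\mathbb N$.

*Step 4: $\prec$ is well-founded on $\mathfrak M$.* Suppose that a nonempty set $K\subseteq\mathfrak M$ has no minimal element. Let $X_2$ consist of the $n$ for which the component of $(2,n)$ is in $K$. Let $X_3$ consist of the $n$ for which the component of $(3,n)$ is in $\mathfrak M\setminus K$. Let all other sets be empty. We show that this solves test 11.

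Condition (T1) holds because $D$ is inequality on $\mathfrak M$, so only (T3) remains. Given $m$, Step 3 places $(1,m)$ in some $\kappa\in\mathfrak M$.

- If $\kappa\notin K$, choose $(3,n)\in\kappa$. Then $n\in X_3$ and $(m,n)\notin D_{13}$.
- If $\kappa\in K$, choose $\kappa'\in K$ with $\kappa'\prec\kappa$, and $(2,n)\in\kappa'$. Then $n\in X_2$ and $(m,n)\notin M_{12}$.

So test 11 has a solution, a contradiction. Lemma 3.2(b) now gives $e\in W$. ∎

## 4 Deductive ASPIC− and the Analytical Hierarchy

We now turn a finite set $\mathcal T$ of tests into an argumentation system. A complete labelling will store an interpretation as in Example 2.6. All other arguments will remain undecided unless the labelling also exhibits a solution of some test.

We write "unless $\varphi$" after a defeasible rule to give it the name $\neg\varphi$. Such a rule is undercut by the arguments for $\varphi$.

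**Definition 4.1.** The *control atoms* are $x_i$ for each sort $i$, the atoms $u_1$ and $u_2$, and $z_R$ and $w_R$ for each symbol $R$. A test $(U,V,P,H,\Lambda)$ *locks* $x_k$ for $k\in V$, $z_R$ for $R\in H$, and $w_R$ for $R\in P\cup H$.

The system $AS(\mathcal T)$ has the following rules, where $p$ ranges over the control atoms.

*Generation:*
$$\Rightarrow x_1,\quad\Rightarrow u_1,\quad\Rightarrow u_2,\quad\Rightarrow z_R,\quad\Rightarrow h_p,\qquad x_1,u_1\mapsto x_2,\qquad x_2,u_2\mapsto x_1,$$
and, for $i\ge3$, the rules $\Rightarrow x_i$ and $x_i\Rightarrow x_i$.

*Storage*, for each $R$ of type $(i,j)$:
$$x_i,z_R\mapsto w_R,\qquad w_R,x_j\mapsto r_R,\qquad r_R\mapsto r_R.$$

*Release:*
$$p,h_p\mapsto c,\qquad h_p,g\mapsto c,\qquad c,g\mapsto c.$$

*Observation*, for each $\varphi$ of the form $p$ or $h_p$, with new atoms $\mathrm{no}(\varphi)$ and $\mathrm{yes}(\varphi)$:
$$\Rightarrow\mathrm{no}(\varphi)\ \text{ unless }\varphi,\qquad\Rightarrow\mathrm{yes}(\varphi)\ \text{ unless }\mathrm{no}(\varphi).$$

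*Success:* for each test, a defeasible rule with conclusion $\mathit{ok}$ and the following antecedents:

- $\mathrm{yes}(x_i)$ for $i\in U$, and $\mathrm{no}(x_k)$ for $k\in V$;
- $\mathrm{yes}(z_R)$ for $R\in P$, $\mathrm{no}(z_R)$ for $R\notin P$, and $\mathrm{no}(w_R)$ for $R\notin P\cup H$;
- $\mathrm{yes}(u_l)$ for $l\in\Lambda$, and $\mathrm{no}(u_l)$ for $l\in\{1,2\}\setminus\Lambda$;
- $\mathrm{no}(h_p)$ for each $p$ that the test locks.

*Guard:*
$$\Rightarrow\mathrm{no}(\mathit{ok})\ \text{ unless }\mathit{ok},\qquad \mathrm{no}(\mathit{ok})\Rightarrow s\ \text{ unless }s,\qquad\Rightarrow g\ \text{ unless }s.$$

If an atom has exactly one argument, we denote that argument by the atom. The arguments for $x_i$, in order of size, are $x_i[0],x_i[1],\dots$. In particular, $x_1[m]$ and $u_1$ support $x_2[m]$, while $x_2[m]$ and $u_2$ support $x_1[m+1]$.

For $R$ of type $(i,j)$, let $w_R[m]$ be the argument supported by $x_i[m]$ and $z_R$. Let $r_R[m,n]$ be the argument supported by $w_R[m]$ and $x_j[n]$. It begins an infinite *storage chain* of arguments for $r_R$.

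We call the arguments for control atoms *control arguments*. The arguments for $\mathrm{no}(\cdot)$, $\mathrm{yes}(\cdot)$, $\mathit{ok}$ and $s$ are *observers*.

All conclusions are atoms, so there are no rebuttals. Apart from observers, the only attacked arguments are $g$ and the arguments for $c$ that contain $g$. Their only attacker is $s$. In particular, a complete labelling $L$ is constant on each storage chain. We let $\mathcal I_L$ interpret $R$ as $\{(m,n):L(r_R[m,n])=1\}$.

Observers have no parents, so for them (1) amounts to
$$L(\mathrm{no}(\varphi))=1-v_L(\varphi),\qquad L(\mathrm{yes}(\varphi))=v_L(\varphi),\qquad L(s)=\min(1-v_L(\mathit{ok}),\,1-L(s)),\tag{2}$$
together with the requirement that each argument for $\mathit{ok}$ has the least label among its immediate subarguments. It follows that $L(s)=0$ if $v_L(\mathit{ok})=1$, and $L(s)=\frac12$ otherwise.

**Lemma 4.2.** *If $L$ is complete and $v_L(\mathit{ok})\ne1$, then $L$ is $\frac12$ outside the storage chains. Conversely, every labelling that is constant on each storage chain and $\frac12$ elsewhere is complete.*

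*Proof.* Here $L(s)=\frac12$. So $L(g)\le\frac12$, and an argument other than an observer can be labelled 0 only if it has a witness.

An argument for $c$ has exactly one parent, in which its sibling is $g$. So it has no witness and is not labelled 0. All parents of $g$ and of the $h_p$ are arguments for $c$, so $g$ and the $h_p$ are not labelled 0 either. Thus $L(g)=\frac12$.

Let $A$ be an argument for $c$ or one of the $h_p$. It has a parent $B$ in which its sibling is $g$. Since $s$ attacks $B$, we get $b_L(A,B)=\frac12$, and hence $L(A)=\frac12$.

A control argument for $p$ has a parent for $c$ with sibling $h_p$, so its label is at most $\frac12$. In each of its parents it has a sibling that is a control argument or $h_p$. So it has no witness, and its label is $\frac12$. By (2), all observers are labelled $\frac12$ too.

For the converse, (1) clearly holds on the storage chains and the observers. Any other argument $A$ has $t_L(A)\ge\frac12$, and it has a sibling labelled $\frac12$ in each of its parents. At least one of these parents is an argument for $c$, and so is labelled $\frac12$. Hence the right side of (1) is $\frac12$. ∎

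**Lemma 4.3.** *If $L$ is complete and $v_L(\mathit{ok})=1$, then some test has a solution in $\mathcal I_L$.*

*Proof.* Choose a test whose argument for $\mathit{ok}$ is labelled 1, and put $X_i=\{m:L(x_i[m])=1\}$. By (2), an antecedent $\mathrm{yes}(\varphi)$ of the success rule gives $v_L(\varphi)=1$, and an antecedent $\mathrm{no}(\varphi)$ gives $v_L(\varphi)=0$. This proves (T0). Applying (F1) gives (T4), and applying it twice gives (T1).

Every control argument labelled 0 has a witness. If its conclusion $p$ is locked, then $L(h_p)=0$, so the witness is not an argument for $c$. For $R\in P\cup H$ of type $(i,j)$, a witness of $w_R[m]$ must therefore be some $r_R[m,n]$ with $n\in X_j$. Thus
$$L(w_R[m])=0\ \text{ implies }\ \{m\}\times X_j\not\subseteq R.\tag{3}$$

Let $R\in H$ have type $(i,j)$. Then $z_R$ is locked and labelled 0. Its witness must be some $w_R[m]$ with $m\in X_i$, and (3) gives (T2).

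Let $k\in V$ and $m\in\mathbb N$. Then $x_k$ is locked and $x_k[m]$ is labelled 0. Its witness does not come from a generation rule: for $k\in\{1,2\}$ we have $\Lambda=\emptyset$, so $u_1$ and $u_2$ are labelled 0. Nor is the witness some $r_R[n,m]$: a symbol with second sort $k$ lies outside $P\cup H$, so the sibling $w_R[n]$ is labelled 0. The witness is therefore some $w_R[m]$ with $L(z_R)=1$, where $R$ has first sort $k$. Then $R\in P$, and (3) gives (T3). ∎

We say that a labelling *stores* $\mathcal I$ if the storage chain of $r_R[m,n]$ is labelled 1 when $(m,n)\in R$ in $\mathcal I$, and 0 otherwise.

**Lemma 4.4.** *If some test has a solution in $\mathcal I$, then there is a stable labelling $L$ that stores $\mathcal I$ and has $v_L(\mathit{ok})=1$.*

*Proof.* Fix the test and a solution $(X_i)$. Label the storage chains according to $\mathcal I$. Give the remaining non-observers labels in $\{0,1\}$, assigning 1 exactly as follows:

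- to $x_i[m]$ if $m\in X_i$, to $u_l$ if $l\in\Lambda$, and to $z_R$ if $R\in P$;
- to $w_R[m]$, for $R$ of type $(i,j)$, if $R\in P\cup H$ and $\{m\}\times X_j\subseteq R$;
- to $g$, and to $h_p$ if $p$ is not locked;
- recursively, to an argument for $c$ if both its supporters are labelled 1.

Label the observers as (2) and the accompanying requirement prescribe. All antecedents of the chosen success rule receive the label 1. Hence $v_L(\mathit{ok})=1$ and $L(s)=0$, and $t_L=1$ on all non-observers. It remains to check (F1) and (F2).

For the generation rules, (F1) is (T4). For $x_i,z_R\mapsto w_R$ it follows from (T1). For all other strict rules it holds by the definition of $L$.

For (F2), let $A$ be a non-observer labelled 0.

- If $A$ is in a storage chain, its successor is a witness.
- If $A$ is some $h_p$ or an argument for $c$, its parent with sibling $g$ is a witness.
- If $A$ concludes an unlocked control atom $p$, its parent with sibling $h_p$ is a witness.
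- If $A=w_R[m]$ with $R\in P\cup H$ of type $(i,j)$, then $(m,n)\notin R$ for some $n\in X_j$, and $r_R[m,n]$ is a witness.
- If $A=z_R$ with $R\in H$, then (T2) provides a witness $w_R[m]$.
- If $A=x_k[m]$ with $k\in V$, then (T3) provides a witness $w_R[m]$ with $R\in P$. ∎

**Lemma 4.5.** *The atom $\mathit{ok}$ is skeptically accepted in $AS(\mathcal T)$ under preferred semantics iff $\mathcal T$ is not passable.*

*Proof.* Let $\mathcal I$ pass all tests. By Lemma 4.2, some complete labelling stores $\mathcal I$. A preferred labelling $L$ above it also stores $\mathcal I$, so $v_L(\mathit{ok})\ne1$ by Lemma 4.3.

Conversely, let $L$ be preferred with $v_L(\mathit{ok})\ne1$. Suppose that some test has a solution in $\mathcal I_L$, and take $L'$ from Lemma 4.4. By Lemma 4.2, $L$ uses 0 and 1 only on the storage chains, and $L'$ retains these values. So $L\sqsubseteq L'$ and $L\ne L'$, contradicting maximality. Hence $\mathcal I_L$ passes all tests. ∎

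Combining the lemmas gives our main result.

**Theorem 4.6.** *Skeptical acceptance in DA− under preferred semantics is $\Pi^1_2$-complete. Hardness holds for systems without rebuttals in which every strict rule has one or two antecedents.*

*Proof.* Completeness of a labelling is an arithmetical condition. A formula $\varphi$ is skeptically accepted iff for every $L$ there is an $L'$ with the following property: if $L$ is complete and $v_L(\varphi)\ne1$, then $L'$ is complete and strictly above $L$. This is a $\Pi^1_2$ statement. Hardness follows from Lemmas 3.3 and 4.5. ∎

These systems have no strict arguments, so they are consistent in the sense of [6].

Call a set of strict rules *acyclic* if the graph with an edge from each antecedent of a rule to its conclusion has no cycle. Call a rule *vacuous* if its conclusion is one of its antecedents. Vacuous rules carry no logical information, but they suffice for undecidability.

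**Proposition 4.7.** *Skeptical preferred acceptance is undecidable for systems whose non-vacuous strict rules are acyclic.*

*Proof.* In Lemma 3.2, start from an arbitrary deterministic counter machine without output, and add the clause $Q_{\rm halt}(t)\to\bot$. In Lemma 3.3, omit tests 9–11 and Steps 3–4. The remaining proof shows that the tests are passable iff the machine does not halt.

All these tests have $\Lambda=\emptyset$. So in Definition 4.1 we may delete the two strict generation rules and generate $x_1,x_2$ like the other $x_i$. This only removes cases from the proofs of Lemmas 4.2–4.5. The remaining strict rules are acyclic once $r_R\mapsto r_R$ and $c,g\mapsto c$ are left out. ∎

## 5 Decidable Reasoning with Deductive Joint Support

In this section we show that Theorem 4.6 depends on the reasoning task, on supports being joint, and on rejection along infinite chains.

The *kind* of an argument $A$ under a labelling $L$ consists of $\mathrm{Conc}(A)$, the value $t_L(A)$, and whether $A$ is defeasible. Given $v_L$, the kind of $A$ is determined by its top rule and the kinds of its immediate subarguments $A_i$. Indeed, $t_L(A)$ is the minimum of the $t_L(A_i)$ and of the values $1-v_L(\psi)$, where $\psi$ contradicts the name of the top rule or, if $A$ is defeasible, its conclusion.

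**Theorem 5.1.** *In DA−, credulous and skeptical acceptance under complete, grounded and stable semantics are decidable. So is credulous acceptance under preferred semantics.*

*Proof.* Credulous preferred acceptance coincides with credulous complete acceptance, and grounded acceptance coincides with skeptical complete acceptance. So it suffices to decide, for each of the finitely many candidates $v$, whether some complete (or stable) labelling has $v_L=v$.

A *set constraint with projections* is an inclusion between expressions denoting sets of ground terms. The expressions are built from variables by Boolean operations, function symbols, and the projections $f_i^{-1}(Y)=\{t_i:f(t_1,\dots,t_k)\in Y\}$. Charatonik and Pacholski [5] proved that satisfiability of finite systems of such constraints is decidable.

Regard the rules as function symbols, so that arguments are terms, and compute kinds from $v$. Take pairwise disjoint variables $Y_{\tau,\ell}$ for the kinds $\tau$ and labels $\ell$, and put $Y_\tau=\bigcup_\ell Y_{\tau,\ell}$. Require $Y_\tau$ to equal the union of all $f(Y_{\tau_1},\dots,Y_{\tau_k})$ such that rule $f$ produces kind $\tau$ from kinds $\tau_1,\dots,\tau_k$. By induction on terms, $Y_\tau$ is then the set of arguments of kind $\tau$. So the variables describe a labelling.

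The set of arguments $A$ that have a parent $B$ with $b_L(A,B)\le\ell$ is a finite union of sets of the form
$$f_i^{-1}\big(f(Y_{\tau_1,\ell_1},\dots,Y_{\tau_k,\ell_k})\cap Y_{\tau,\ell'}\big).$$
Hence (1) is expressible. Stability and the condition $v_L=v$ say that certain unions of variables are empty or nonempty. Nonemptiness of $Y$ is expressed by $a\subseteq f_1^{-1}(f(a,Y))$, with a fresh constant $a$ and a fresh binary symbol $f$. ∎

**Theorem 5.2.** *Skeptical preferred acceptance in DA− is decidable if every strict rule has at most one antecedent.*

*Proof.* Let the *profile* of an argument consist of its conclusion, the set of rules it uses, and the set of conclusions of its defeasible subarguments. Profiles determine the attacks. They are computed by a finite tree automaton, so we can compute the number, possibly infinite, of arguments with a given profile and top rule.

The nonempty supports form a forest. Its roots are the arguments whose top rule is not a strict rule with one antecedent. The profile-labelled tree above a root is the unfolding of a computable finite graph from the profile of that root. So the forest consists of known numbers of copies of finitely many regular trees. It is therefore effectively interpretable in the infinite binary tree by monadic second-order formulas.

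By Definition 2.4, skeptical preferred acceptance is a monadic second-order property of this forest. The monadic second-order theory of the infinite binary tree is decidable by Rabin's theorem [13]. ∎

We finally compare DA− with two related formalisms. The first is ASPIC− [3], whose complete labellings are the solutions of $L=t_L$. The second is the semantics of [7, Definitions 2 and 3], applied to the attacks and supports of Section 2. We use the preference order that puts strict arguments above defeasible ones and makes no other distinctions. The semantics then takes the following form.

**Definition 5.3.** A labelling $L$ is *CF-admissible* if the following hold.

1. Every strict argument is labelled 1.
2. A defeasible argument $A$ is labelled 0 iff there is a finite sequence $A=B_0,\dots,B_n$ with $n\ge0$ and $t_L(B_n)=0$, where each $B_{i+1}$ is a parent of $B_i$ in which all siblings are labelled 1.
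3. If a defeasible argument $A$ is labelled 1, then $t_L(A)=1$, and each parent $B$ satisfies $L(B)+\sum_C(1-L(C))\ge1$. The sum ranges over the siblings of $A$ in $B$.

It is *CF-preferred* if its set of arguments labelled 1 is maximal among CF-admissible labellings.

In [7], the members of the sequence in condition 2 must also be labelled 0. This follows here by applying the condition to final segments of the sequence.

Call a labelling *uniform* if arguments of the same kind have the same label.

**Lemma 5.4.** *If the strict rules are acyclic, every complete labelling of DA− is uniform. For arbitrary rules, every CF-admissible labelling lies $\sqsubseteq$-below a uniform CF-admissible labelling.*

*Proof.* For the first claim, let $A$ and $A'$ have the same kind. We use induction on the length of the longest path from their conclusion in the graph of strict rules. Replacing $A$ by $A'$ maps the parents of $A$ bijectively to those of $A'$, preserving kinds and siblings. Corresponding parents have equal labels by the induction hypothesis. So (1) gives $L(A)=L(A')$.

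Now let $L$ be CF-admissible. In a sequence as in condition 2, we may replace $B_0$ or any sibling by an argument of the same kind without changing the kinds of the $B_i$. In particular, whether an argument is labelled 0 depends only on its kind.

Obtain $L'$ by giving the label 1 to every argument that shares its kind with an argument labelled 1. Only labels $\frac12$ change, and $v_{L'}=v_L$. So the kinds are unchanged and $L'$ is uniform. Condition 1 persists, and the replacement just described shows that condition 2 does too.

For condition 3, let $A'$ be defeasible with $L'(A')=1$. Its kind gives $t_{L'}(A')=1$. Let $B'$ be a parent of $A'$. Replace each supporter of $B'$ that has $L'$-label 1 by an argument of the same kind with $L$-label 1. The resulting argument $B$ has the kind of $B'$, so $L(B)\le L'(B')$. The $L$-labels of its supporters equal the $L'$-labels of those of $B'$. So the inequality for $B$ under $L$ implies the one for $B'$ under $L'$. ∎

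**Theorem 5.5.** *Skeptical preferred acceptance is $\Pi^p_2$-complete for ASPIC−, for DA− with acyclic strict rules, and for the CF-preferred labellings of arbitrary finite argumentation systems.*

*Proof.* In the first two cases all complete labellings are uniform. In the third, a CF-admissible labelling is determined by its arguments labelled 1. So by Lemma 5.4, the CF-preferred labellings are the maximal ones among the uniform CF-admissible labellings.

A uniform labelling has a description of polynomial size, consisting of $v_L$ and a label for each kind. We claim that such a description can be checked in polynomial time. A tuple of subarguments or siblings matters only through a summary: whether it has a defeasible member, its least $t_L$-value, and its numbers of labels 0 and $\frac12$, counted up to two. There are constantly many summaries, and the attainable ones are found by scanning the antecedents of the rule.

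A least fixed point computation thus finds the kinds that occur, and we can check the proposed $v_L$. The same summaries let us check (1) and condition 3 of Definition 5.3. Condition 2 is a reachability question on kinds. This proves the claim. Computing the pairs of kinds that occur under two descriptions likewise lets us compare them in polynomial time.

Non-acceptance of $\varphi$ says that some valid description has $v_L(\varphi)\ne1$ and no valid description is strictly above it. This is a $\Sigma^p_2$ statement.

For hardness, we reduce from skeptical preferred acceptance in finite abstract frameworks, which is $\Pi^p_2$-complete [9]. For each abstract argument $a$, take the rule "$\Rightarrow a$ unless $a'$". For each attack $(a,b)$, take the rule $a\Rightarrow b'$. There are no strict rules, so all three semantics coincide with Dung's. The argument built with $a\Rightarrow b'$ has the same attackers as $a$, and hence the same label in every complete labelling. So the complete labellings correspond, with their order, to those of the abstract framework. ∎

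## 6 Conclusion and Future Work

Adding flattened joint supports to ASPIC− raises the complexity of skeptical preferred acceptance from $\Pi^p_2$ to $\Pi^1_2$. Strict rules with two antecedents suffice for this, whereas with one antecedent the problem is decidable. Undecidability already arises when vacuous rules are added to an acyclic set of strict rules. The semantics of Cramer and Friese, which requires rejection to be grounded in a finite chain, restores the $\Pi^p_2$ bound in the setting considered here. This gives a computational reason for a requirement that they introduced on conceptual grounds.

Some questions remain open. Theorems 5.1 and 5.2 establish decidability but do not determine the exact complexity. We do not know whether the systems of Proposition 4.7 already reach $\Pi^1_2$. Finally, Theorem 5.5 concerns finite rule sets with the attacks of ASPIC−. The full formalism of [7] also has preferences, generalized rebuttals and strict rules given by a consequence relation, and its complexity needs a separate analysis.
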